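# Random Synchronization in OCO-S²: Short Blocks Determine the Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In the OCO-S² model of Liu, Yang, and Lei, a server holds its decision for $K$ rounds while a state evolves, and then receives block-summed gradients. No fixed schedule with as many blocks improves on the resulting $\sqrt{KT}$ regret. We ask what happens when block lengths are independent with mean $K$, and neither the server nor the adversary sees them in advance. The regret can become polynomially smaller, and it is governed by the lower tail of the block-length law. For every law with hazard rate $\Omega(1/K)$, we determine the dimension-free minimax dynamic regret for smooth costs on Euclidean balls. The bounds match up to constants under full participation, and up to one logarithm otherwise. With $\sqrt T$ synchronizations and full participation, static regret is $\Theta(T^{3/4})$ for a periodic link, $\Theta(T^{7/10})$ for a memoryless link, and $\Theta(T^{2/3})$ for a bursty two-state link. The upper bounds hold on every compact convex domain.

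## 1 Introduction

Online convex optimization (OCO) measures a sequential decision rule against a benchmark chosen in hindsight. With feedback in every round, the optimal regret against comparators of path length $V_T$ has order $\sqrt{T(1+V_T)}$ (Zhang, Lu, and Zhou 2018).

Liu, Yang, and Lei (2026) introduced OCO-S² for systems in which decisions drive a stable state and feedback is scarce. Their server contacts its clients once every $K$ rounds, and each contacted client returns one summed gradient. They prove regret $O((1+V_T)\sqrt{KT})$.

Communication over an unreliable link is just as sparse, but it occurs at random times. This seems only to hurt: the server cannot choose when to update, or even know how long its next decision will stay in force. However, a random link occasionally delivers two synchronizations in quick succession, and the sum over so short a block is nearly an instantaneous gradient. We show that these accidents can be worth more than punctuality, and we determine by how much.

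We make three contributions.

1. We identify a **critical length** $\ell_*$, defined by the probability of short blocks, that replaces $K$ in the regret bound.
2. We give an algorithm attaining this bound for the incurred stateful cost. It uses the messages of the original protocol and asymptotically the same expected communication. On a ball it takes linear time per synchronization.
3. We prove a matching lower bound for each block-length law and every server. It also shows that mild jitter does not help.

## 2 Related Work

**Batched feedback.** For $S$ predetermined batches, independent random signs on the batches force regret $\Omega(T/\sqrt S)$ (Esfandiari et al. 2021). Qiao and Wu (2026) characterize the regret of adversarially batched OCO by the Euclidean norm of the sequence of batch lengths. Equal lengths minimize that norm. Our results show that the ranking can reverse when the adversary knows only the law of the lengths.

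**Limited switching.** With $S$ switches, the minimax regret against an adaptive adversary has order $T/\sqrt S$ (Chen et al. 2020). Against an oblivious adversary, $\tilde O(\sqrt T+\sqrt{n_u}\,T/S)$ is attainable in dimension $n_u$ (Agarwal et al. 2023, following Sherman and Koren 2021). Those learners observe every loss function and choose when to switch. Our server can do neither.

**Memory.** Reducing stateful costs to surrogate regret plus movement is standard, and so is the square-root dependence on the price of movement (Zhao et al. 2023; Kumar, Dean, and Kleinberg 2023). We include these short arguments without claiming them as new.

**Borrowed techniques.** Our algorithm combines importance weighting, as in label-efficient prediction (Cesa-Bianchi, Lugosi, and Stoltz 2005), with geometric resets, as in loopless variance reduction (Kovalev, Horváth, and Richtárik 2020). On general domains we use smoothed potentials (Abernethy et al. 2014) and conjugates of work functions (Sellke 2020). The idea that random sampling exposes what periodic sampling hides goes back to Shapiro and Silverman (1960).

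To our knowledge, neither the dependence of regret on the lower tail nor the rate for memoryless links was previously known.

## 3 Problem Setup

### 3.1 Notation

Norms are Euclidean or operator norms, and $\|x\|_M^2=\langle x,Mx\rangle$. For a sequence $z$, write $\operatorname{path}(z)=\sum_k\|z_{k+1}-z_k\|$.

### 3.2 Stateful Model and Dynamic Regret

Decisions lie in a compact convex set $\mathcal Z\subset\mathbb R^{n_u}$ of diameter $D>0$, and $R=\max_{u\in\mathcal Z}\|u\|$. The state follows
$$\chi_{t+1}=A\chi_t+Bu_t+Ed_t,\qquad \chi_1=0,$$
with all signals zero at times $t\le0$. With $J_T(u)=\sum_{t\le T}c_t(\chi_t,u_t)$, the dynamic regret is
$$\mathrm{Reg}_T(V_T)=J_T(u)-\min_{u^\star\in\mathcal Z^T:\ \operatorname{path}(u^\star)\le V_T}J_T(u^\star).$$
For a memory length $H\ge1$, the diagonal surrogate is
$$f_t(u)=c_t(\bar\chi_t(u),u),\qquad \bar\chi_t(u)=\sum_{i=0}^{H-1}A^i(Bu+Ed_{t-1-i}).$$
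It splits among $N$ clients as $f_t=\frac1N\sum_ic_{i,t}$.

### 3.3 Random Synchronization

Block lengths are independent copies of a positive integer variable $X$, and the last block is cut at time $T$. We call their sequence the *clock*, and write
$$K=\mathbb EX,\qquad p(\ell)=\Pr(X\le\ell),\qquad h(n)=\Pr(X=n\mid X\ge n).$$

At the start of a block $\mathcal I$, the server chooses a decision $u$ without knowing $|\mathcal I|$. The decision is held throughout the block. Afterwards, $m$ clients are sampled uniformly without replacement, and each reports $\sum_{t\in\mathcal I}\nabla c_{i,t}(u)$. The server knows the law of $X$ and learns about the costs only through these reports. The original protocol is the case $X\equiv K$.

### 3.4 Analysis Assumptions

The first assumption collects the conditions of Liu, Yang, and Lei.

**Assumption 3.1 (Plant and costs).** We have $\|A^i\|\le C_A\rho^i$ with $\rho<1$, and the disturbances are bounded, so all states have norm at most some $D_\chi$. Each $c_t$ is $L_\chi$-Lipschitz in the state on a set containing the true and surrogate states. Each $c_{i,t}$ is convex, and its gradient is $L_\beta$-Lipschitz with norm at most $G$. Finally, $\frac1N\sum_i\|\nabla c_{i,t}-\nabla f_t\|^2\le\sigma^2$, where we may take $\sigma\le G$.

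**Assumption 3.2 (Obliviousness).** Costs and disturbances are fixed before any randomness is drawn. They may depend on the law of $X$.

**Assumption 3.3 (Link availability).** For some $a\in(0,1]$, we have $h(n)\ge a/K$ whenever $\Pr(X\ge n)>0$.

Let $\kappa=2$ if $\mathcal Z$ is a Euclidean ball, and $\kappa=\sqrt{n_u}$ otherwise. Define
$$P=1+\frac{V_T}{D},\qquad \beta=\kappa+\frac{L_\beta D}{G},\qquad v=\frac{N-m}{m(N-1)}\sigma^2,$$
$$\lambda=L_\chi\sum_{i\ge0}(i+1)\|A^iB\|,\qquad \tau=\frac{\lambda}{G},\qquad \varepsilon_0=2\lambda R+2TL_\chi D_\chi\|A^H\|,$$
with $v=0$ when $m=N$. For $H\ge\log T/|\log\rho|$, the term $\varepsilon_0$ is bounded independently of $T$.

### 3.5 The Critical Length

Let $\ell_*$ be the smallest positive integer $\ell$ such that either $\ell\ge K$ or
$$\ell^{3/2}\,p(\ell)\ \ge\ \beta K^2\sqrt{P/T}.\tag{1}$$

## 4 Algorithm

Over an interval, block gradient descent pays $\frac\eta2\|\sum_tg_t\|^2$. Per-round descent pays only $\frac\eta2\sum_t\|g_t\|^2$, because its immediate reactions recover the cross terms. We recover those terms in expectation by reacting strongly to short blocks. These reactions are noisy, so we discard them at random reset times.

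Feasibility is maintained by the following potentials, which are constructed in Appendix A.1.

**Lemma 4.1 (Potentials).** For any vectors $y_1,y_2,\dots$ there are convex functions $\Phi_k$ on $\mathbb R^{n_u}$, each determined by $y_1,\dots,y_{k-1}$, such that:

1. $\nabla\Phi_k$ takes values in $\mathcal Z$, $0\preceq\nabla^2\Phi_k\preceq I$, and $\nabla^2\Phi_k$ is $(\kappa/D)$-Lipschitz.
2. $\nabla\Phi_{k+1}(0)=\nabla\Phi_k(y_k)$.
3. For all $z_1,\dots,z_n\in\mathcal Z$,
$$\sum_{k\le n}\big[\Phi_k(0)-\Phi_k(y_k)+\langle y_k,z_k\rangle\big]\le2D\big(D+\operatorname{path}(z)\big).$$

Set $\gamma=a/(2K)$ and $q=1-\gamma$. For a threshold $\ell\ge1$, define
$$\omega=\frac\gamma q\sum_{n\le\ell}\Pr(X=n)\Big(1-\frac{\gamma}{h(n)}\Big)q^{-n}\ \ge\ \frac{\gamma\,p(\ell)}2,\tag{2}$$
where the sum is over the support of $X$.

**Algorithm 1: Block descent with short-block corrections**

*Input:* step size $\eta$ and threshold $\ell$. Initialize $k=1$ and $\Delta=\hat s=0$. For each block:

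1. Deploy $\nabla\Phi_k(\Delta)$.
2. At the synchronization, observe the block length $n$ and the average $\hat g$ of the reports. Add $\hat g$ to $\hat s$.
3. Label this synchronization *reset* with probability $\gamma/h(n)$, label it *probe* with the same probability, and otherwise leave it unlabelled.
4. If it is a reset, form $\Phi_{k+1}$ from $y_k=-\eta\hat s$, increase $k$, and set $\Delta=\hat s=0$.
5. If it is not a reset, the previous synchronization was a probe, and $n\le\ell$, set
$$\Delta\leftarrow\Delta-\frac{\eta}{\omega n}\,\hat g.$$

Taking $\ell=0$ disables line 5.

## 5 Main Results

### 5.1 Communication Complexity

**Proposition 5.1.** Under Assumption 3.3, the expected number of exchanged scalars is at most $2mn_u(T/K+1/a)$.

### 5.2 Dynamic Regret for the Incurred Cost

**Theorem 5.2 (Upper bound).** Suppose Assumptions 3.1–3.3 hold and $T\ge P\max\{K,\tau\}$. With suitable $\eta$ and $\ell$, Algorithm 1 satisfies
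$$\mathbb E\,\mathrm{Reg}_T(V_T)\le C_aD\sqrt{\big(G^2(\ell_*+\tau)+vK\big)\,TP}+\varepsilon_0,$$
where $C_a$ depends only on $a$.

### 5.3 A Matching Lower Bound

The converse does not require Assumption 3.3.

**Theorem 5.3 (Lower bound).** Let $X$ have any law with $\bar K=\mathbb EX^2/K<\infty$. Let $\mathcal Z$ be a centered ball in dimension $n_u\ge T$, and take $A=0$, $B=I$, $E=0$. Suppose $L_\beta D\ge G$ and $T\ge64P\max\{\bar K,\tau\}$. For every randomized server there are costs satisfying Assumptions 3.1 and 3.2 such that
$$\mathbb E\,\mathrm{Reg}_T(V_T)\ge cD\sqrt{\Big(G^2\Big(\frac K{\bar K}\,\ell_*+\tau\Big)+\frac{vK}{\log^2(NT)}\Big)TP},$$
where $c>0$ is universal.

Assumption 3.3 implies $\bar K\le2K/a$ (Appendix A.2). For this plant, $\varepsilon_0=\lambda D$ is dominated by the main term. Under full participation, the minimax regret in this setting is therefore
$$\Theta_a\Big(GD\sqrt{(\ell_*+\tau)\,TP}\Big).$$

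**Discussion and limiting cases.** First, take $m=N$ and treat $G,D,\beta,\tau$ as constants. Solving (1) gives the following rates.

| Link | Minimax regret | $K=\sqrt T,\ V_T=0$ |
|---|---|---|
| Periodic, or $X\in[K/2,3K/2]$ | $(KP)^{1/2}T^{1/2}$ | $T^{3/4}$ |
| Memoryless: $h\equiv1/K$ | $\sqrt{PT}+(KP)^{3/5}T^{2/5}$ | $T^{7/10}$ |
| Bursty: $h(1)=\frac12$, then $h\equiv\frac1{2K-2}$ | $\sqrt{PT}+(KP)^{2/3}T^{1/3}$ | $T^{2/3}$ |

In the first row, the upper bound is ordinary block descent with a tuned step. More generally, suppose Assumption 3.3 holds and $p(\ell)\asymp(\ell/K)^\alpha$ for $\ell\le K$, with $0\le\alpha\le1$. With $S=T/K$, the static rate is then
$$\sqrt T+T/S^{(2+\alpha)/(3+2\alpha)}.$$

Second, smoothness matters here, although $L_\beta$ does not appear in the bounds of Liu, Yang, and Lei. Once $\beta\ge\sqrt{T/(KP)}$, we have $\ell_*\ge K$ and the gain disappears.

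Third, random timing does not remove the noise of client sampling. If the mean synchronization rate is adjustable, contacting all clients with mean block length $KN/m$ uses asymptotically the same number of scalars and makes $v=0$. For fixed $N$, the improved exponents then hold at the original communication budget.

Fourth, Assumption 3.3 cannot simply be dropped from Theorem 5.2. Let $X$ equal $1$ or $n_0$ with equal probability, where $n_0\asymp T^{2/3}$ is even. With probability $1-e^{-\Omega(n_0)}$, fewer than $n_0/2$ unit blocks occur. The second half of each interval $(jn_0,(j+1)n_0]$ then lies within one block. Independent signs on these halves force static regret $\Omega(\sqrt{KT})$, although $\ell_*=o(K)$.

## 6 Conclusion

Random synchronization can reduce regret polynomially at the same average communication rate, and the frequency of short blocks determines the gain. Our guarantee is in expectation, and its tuning uses $V_T$ and the law of the clock. The lower bound uses curved costs in high dimension. We do not determine the optimal rates in fixed dimension.

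## Appendix A: Proofs of the Upper Bounds

### A.1 Proof of Lemma 4.1

Translating $\mathcal Z$ and adding the corresponding linear function to $\Phi_k$ preserves all three properties.

**Balls.** Center the ball at $0$. For $r=\|\theta\|$, let
$$\varphi(\theta)=\begin{cases}r^2/2-r^3/(6D),&r\le D,\\ Dr/2-D^2/6,&r\ge D.\end{cases}$$
Set $\theta_1=0$, let $\theta_{k+1}$ be the projection of $\theta_k+y_k$ onto $\{r\le D\}$, and put $\Phi_k(y)=\varphi(\theta_k+y)$.

The gradient of $\varphi$ has norm at most $D/2$. With $e=\theta/r$, its Hessian in the two regions is
$$\Big(1-\frac r{2D}\Big)I-\frac r{2D}ee^\top\qquad\text{and}\qquad\frac D{2r}(I-ee^\top).$$
These matrices agree at $r=D$, lie between $0$ and $I$, and have unit-direction derivatives of norm at most $2/D$. This proves property 1. Property 2 holds because $\nabla\varphi$ is constant along each ray for $r\ge D$.

For $z\in\mathcal Z$, the function $\Psi(\theta,z)=\varphi(\theta)-\langle\theta,z\rangle$ is nondecreasing along those rays. Hence the $k$th summand in property 3 is at most $\Psi(\theta_k,z_k)-\Psi(\theta_{k+1},z_k)$. Since $\|\theta_k\|\le D$ and $\varphi\ge0$, the sum is at most $D^2/2+D\operatorname{path}(z)$.

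**General domains.** Assume $0\in\mathcal Z$. Define convex functions on $\mathcal Z$ by $W_1=0$ and
$$W_{k+1}(u)=\min_{u'\in\mathcal Z}\{W_k(u')-\langle y_k,u'\rangle+2D\|u-u'\|\}.$$
With $\xi$ uniform on the open centered ball of radius $D$, set
$$\phi_k(y)=\max_{u\in\mathcal Z}\{\langle y,u\rangle-\tfrac12\|u\|^2-W_k(u)\},\qquad\Phi_k(y)=\mathbb E\,\phi_k(y+\xi).$$
The map $\nabla\phi_k$ is $1$-Lipschitz with values in $\mathcal Z$, so $0\preceq\nabla^2\phi_k\preceq I$ almost everywhere. The laws of $y+\xi$ and $y'+\xi$ are within total variation $\sqrt{n_u}\|y-y'\|/D$. This gives property 1.

The function $u\mapsto\langle\xi,u\rangle-\frac12\|u\|^2$ is $2D$-Lipschitz on $\mathcal Z$. Exchanging the maxima over $u$ and $u'$ therefore gives $\phi_{k+1}(\xi)=\phi_k(\xi+y_k)$ throughout the open ball. This implies property 2 and $\Phi_{k+1}(0)=\Phi_k(y_k)$. Property 3 follows by telescoping, because $\Phi_1(0)\le D^2/2$ and
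$$\Phi_{n+1}(0)\ge-\frac{D^2}2-W_{n+1}(z_n)\ge-\frac{D^2}2+\sum_{k\le n}\langle y_k,z_k\rangle-2D\operatorname{path}(z).\qquad\blacksquare$$

### A.2 Proof of Proposition 5.1

At any age, the expected remaining length of a block is at most $K/a$. By Wald's identity, the expected number of blocks is at most $(T+K/a)/K$. Each costs $2mn_u$ scalars. ∎

The same bound on the remaining length gives $\mathbb EX^2\le2\sum_{j\ge0}\mathbb E(X-j)_+\le2K^2/a$.

### A.3 Formal Statement and Proof of Theorem 5.2

**Theorem A.1.** Let $T'=T+1/\gamma$. Under Assumptions 3.1–3.3, for all $\eta>0$ and $\ell\ge1$,
$$\begin{aligned}\mathbb E\,\mathrm{Reg}_T(V_T)\le{}&\frac{2D^2P}{\eta}+\eta T'\Big(2G^2\ell+3G\lambda+\frac v\gamma\Big)+\frac{26\beta G^3\eta^2T'}{D\gamma^2p(\ell)}\\&+\Big(\frac G\gamma+\lambda\Big)V_T+\varepsilon_0.\end{aligned}\tag{3}$$
For $\ell=0$, the second and third terms may be replaced by $\eta T'(G^2/\gamma+G\lambda)$.

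*Proof.* By obliviousness, we may fix an optimal comparator $u^\star$ in advance.

**Step 1: Removing the state.** For any feasible sequence,
$$\chi_t-\bar\chi_t(u_t)=A^H\chi_{t-H}+\sum_{i<H}A^iB(u_{t-1-i}-u_t).$$
Also, $\sum_t\|u_{t-1-i}-u_t\|\le(i+1)(R+\operatorname{path}(u))$. Applying these facts to $u$ and $u^\star$ gives
$$\mathrm{Reg}_T(V_T)\le\sum_{t\le T}[f_t(u_t)-f_t(u_t^\star)]+\lambda\operatorname{path}(u)+\lambda V_T+\varepsilon_0.\tag{4}$$

**Step 2: Epochs and hits.** An *epoch* runs from one reset to the next. Extend the local losses by zero after $T$ and let the last epoch finish. Given the past, every round ends in a reset with probability exactly $\gamma$, and in a probe with the same probability. The epoch length $Z$ therefore satisfies
$$\Pr(Z\ge t)=q^{t-1},\qquad\mathbb EZ^j\le j!/\gamma^j\quad(j=1,2,3).$$

Fix an epoch, condition on the history before it, and number its rounds from $1$. Conditional on $Z\ge t$, its first $t-1$ rounds follow the law $\Pr'$ obtained by forbidding resets and dividing the other one-step probabilities by $q$. The same is true conditional on $Z=t$. Under $\Pr'$, every round ends in a probe with conditional probability $\gamma/q$, and block lengths are independent with
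$${\Pr}'(X=n)=\Pr(X=n)(1-\gamma/h(n))q^{-n}.$$

Call a block a *hit* if it triggers line 5. By (2), a hit starts after any given round with $\Pr'$-probability $\omega$. Let $\nu_t$ count the hits completed before round $t$. After one hit, another may start immediately, and one starts after each later round with probability $\omega$. Thus
$$\mathbb E'\nu_t\le\omega t,\qquad\mathbb E'\nu_t^2\le\omega t\,[1+2(1+\omega t)]=3\omega t+2\omega^2t^2.\tag{5}$$

**Step 3: Freezing the gradients.** Let $\Phi$ be the potential of this epoch, and write
$$x=\nabla\Phi(0),\quad M=\nabla^2\Phi(0),\quad g_t=\nabla f_t(x),\quad\tilde g_t=\nabla f_t(u_t).$$
The vectors $g_t$ are deterministic under our conditioning. Put $\bar L=\beta G/D=L_\beta+\kappa G/D$ and $\delta_t=\eta G\nu_t/\omega$.

The offset $\Delta_t$ used in round $t$ satisfies $\|u_t-x\|\le\|\Delta_t\|\le\delta_t$. Smoothness of $f_t$ and Lemma 4.1(1) give
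$$\langle\tilde g_t,u_t-x\rangle\le\langle g_t,M\Delta_t\rangle+\bar L\delta_t^2.$$

Let $\mathcal C$ denote the clock and labels of the epoch. Define
$$\Delta_t^\circ=-\frac\eta\omega\sum_{\text{hits }\mathcal I\text{ before }t}\ \frac1{|\mathcal I|}\sum_{r\in\mathcal I}g_r.$$
Given $\mathcal C$, the client-sampling errors have mean zero. Moreover, $\|\tilde g_r-g_r\|\le L_\beta\delta_t$ for $r<t$. Hence $\|\mathbb E[\Delta_t\mid\mathcal C]-\Delta_t^\circ\|\le L_\beta\delta_t^2/G$, and for $t\le Z$,
$$\mathbb E[\langle\tilde g_t,u_t-x\rangle\mid\mathcal C]\le\langle g_t,M\Delta_t^\circ\rangle+2\bar L\delta_t^2.\tag{6}$$

**Step 4: Recovering the cross terms.** A hit of length $n\le\ell$ occupies any given interval within $\{2,\dots,t-1\}$ with $\Pr'$-probability $(\gamma/q)\Pr'(X=n)$. A round $r$ belongs to at most $n$ such intervals, and to exactly $n$ if $\ell<r\le t-\ell$. Therefore
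$$\mathbb E[\Delta_t^\circ\mid Z\ge t]=-\eta\sum_{r<t}w_{r,t}\,g_r,$$
where $w_{r,t}\in[0,1]$ and at most $2\ell-1$ of the weights differ from $1$.

For $s=\sum_{t\le Z}g_t$, we have
$$\tfrac12\|s\|_M^2=\sum_{t\le Z}\Big(\sum_{r<t}\langle g_t,Mg_r\rangle+\tfrac12\|g_t\|_M^2\Big).$$
By (2) and (5),
$$\mathbb E\sum_{t\le Z}\delta_t^2\le\eta^2G^2\sum_{t\ge1}q^{t-1}\Big(\frac{3t}\omega+2t^2\Big)\le\frac{10\eta^2G^2}{\gamma^3p(\ell)}.$$
Summing (6) now yields
$$\mathbb E\Big[\sum_{t\le Z}\langle\tilde g_t,u_t-x\rangle+\frac\eta2\|s\|_M^2\Big]\le\frac{2\eta G^2\ell}\gamma+\frac{20\bar L\eta^2G^2}{\gamma^3p(\ell)}.\tag{7}$$

**Step 5: The reset.** Write the total report as $\hat s=s+e+\zeta$, where $e=\sum_{t\le Z}(\tilde g_t-g_t)$ and $\zeta$ is the sampling error. Then $\|\hat s\|\le GZ$ and $\|e\|\le L_\beta Z\delta_Z$.

Given $\mathcal C$, the block errors that form $\zeta$ are martingale differences. By the variance formula for sampling without replacement and Cauchy–Schwarz, a block of length $n$ contributes variance at most $vn^2$. Using $\|\hat s\|_M^2\le\|s+\zeta\|_M^2+2\|\hat s\|\|e\|$ and $\mathbb E[\delta_Z\mid Z]\le\eta GZ$, we obtain
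$$\mathbb E\|\hat s\|_M^2\le\mathbb E\|s\|_M^2+\frac{2v}{\gamma^2}+\frac{12L_\beta\eta G^2}{\gamma^3}.\tag{8}$$

Let $z$ be the comparator at the first round of the epoch, and let $y=-\eta\hat s$. Taylor's theorem gives
$$\langle\hat s,x-z\rangle\le\frac{\Phi(0)-\Phi(y)+\langle y,z\rangle}\eta+\frac\eta2\|\hat s\|_M^2+\frac{\kappa\eta^2G^3Z^3}{6D}.\tag{9}$$
By Lemma 4.1(2), the decision moves by at most $2\delta_Z+\eta GZ$ during the epoch and at its reset. This has expectation at most $3\eta G/\gamma$.

**Step 6: Summing over epochs.** Convexity gives $f_t(u_t)-f_t(z)\le\langle\tilde g_t,u_t-x\rangle+\langle\tilde g_t,x-z\rangle$, and $\mathbb E\sum_{t\le Z}\tilde g_t=\mathbb E\hat s$. Combine these facts with (7)–(9). The expected surrogate regret against $z$, plus $\lambda$ times the movement, is at most
$$\frac{\mathbb E[\Phi(0)-\Phi(y)+\langle y,z\rangle]}\eta+\frac1\gamma\Big[\eta\Big(2G^2\ell+3G\lambda+\frac v\gamma\Big)+\frac{26\bar L\eta^2G^2}{\gamma^2p(\ell)}\Big].$$

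In expectation, at most $\gamma T'$ epochs start by time $T$. Their first terms sum to at most $2D^2P/\eta$ by Lemma 4.1(3). Replacing $z$ by $u_t^\star$ costs at most $GV_T/\gamma$ in expectation, since each comparator increment is charged only until the next reset. With (4), this proves (3).

If $\ell=0$, then $u_t=x$. Since $\nabla^2\Phi\preceq I$, the last two terms of (9) can be replaced by $\eta G^2Z^2/2$. The movement is at most $\eta GZ$, which gives the second claim. ∎

**Tuning.** To deduce Theorem 5.2, take
$$\eta=D\sqrt{\frac{P}{T\,[G^2(\ell_*+\tau)+vK]}}.$$
Use $\ell=0$ if $\ell_*\ge K$, and $\ell=\ell_*$ otherwise. In the latter case, (1) gives $\beta G\eta K^2/(Dp(\ell_*))\le\ell_*$, so the third term of (3) is $O_a(\eta TG^2\ell_*)$.

In both cases $\ell_*\ge K(KP/T)^{1/3}\ge K^2P/T$. Hence $KP\le\sqrt{\ell_*TP}$. Together with $\tau P\le\sqrt{\tau TP}$ and $T'\le3T/a$, this bounds the remaining terms. ∎

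## Appendix B: Proof of the Lower Bound

### B.1 A Sequence Whose Long Sums Are Orthogonal

The following sequence is coherent over $\ell$ rounds. Nevertheless, its sums over any partition into intervals of length at least $\ell$ are orthogonal.

**Lemma B.1.** For integers $\ell,n\ge1$ there are $w_1,\dots,w_n\in\mathbb R^n$ with the following properties, where $w(I)=\sum_{t\in I}w_t$.

1. $\|w_t\|^2\le3$, and $w_r\perp w_t$ whenever $|r-t|\ge\ell$.
2. $\|w(I)\|^2=\ell|I|$ for every interval with $|I|\ge\ell$.
3. If $I_1,\dots,I_b$ are consecutive intervals and $|I_{b-1}|,|I_b|\ge\ell$, then $w(I_b)\perp w(I_j)$ for all $j<b$.

*Proof.* Let $\{e_j,e_j'\}_{j\in\mathbb Z}$ be orthonormal. Set
$$x_t=\ell^{-1/2}\sum_{j=0}^{\ell-1}e_{t-j},\qquad y_t=c_\ell\sum_{j=1}^{\ell-1}\sin(\pi j/\ell)\,e'_{t-j},$$
with $c_\ell$ chosen so that $\|y_t\|^2=(\ell^2-1)/6$. Put $w_t=x_t+y_t-y_{t-1}$, and embed the span of $w_1,\dots,w_n$ isometrically in $\mathbb R^n$.

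We have $\|x_t\|=1$ and $\|y_t-y_{t-1}\|^2=2(1-\cos(\pi/\ell))\|y_t\|^2\le\pi^2/6$. Vectors at distance at least $\ell$ have disjoint supports. This proves property 1.

For $|I|\ge\ell$,
$$\Big\|\sum_{t\in I}x_t\Big\|^2=\sum_{|j|<\ell}(|I|-|j|)\Big(1-\frac{|j|}\ell\Big)=\ell|I|-\frac{\ell^2-1}3.$$
The $y$-terms telescope to a difference of two orthogonal vectors and contribute exactly $(\ell^2-1)/3$. This proves property 2.

For property 3, write $I_j=(t_1,t_2]$ and $I_b=(t_3,t_4]$. By polarization,
$$2\langle w(I_j),w(I_b)\rangle=\|w(t_1,t_4]\|^2+\|w(t_2,t_3]\|^2-\|w(t_1,t_3]\|^2-\|w(t_2,t_4]\|^2.$$
Each interval on the right is empty or has length at least $\ell$, so the terms cancel by property 2. ∎

### B.2 Proof of Theorem 5.3

We give three random instances, each drawn independently of the clock and the server. The largest of their bounds implies the theorem, and averaging yields a deterministic instance.

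Let $Q=\lfloor P\rfloor\ge P/2$. Any comparator that is constant on each of $Q$ segments is admissible. Since $(X-n)_+\le X^2/(4n)$,
$$\mathbb E\min\{X,n\}\ge K/2\qquad\text{for }n\ge\bar K.\tag{10}$$
Wald's identity, applied to lengths truncated at $T$, then bounds the expected number of blocks by $4T/K$.

**Step 1: The state term.** For this plant, $\chi_t=u_{t-1}$, $\bar\chi_t(u)=u$ and $\lambda=L_\chi$. Let $r=\max\{1,\lceil\tau\rceil\}$. Form $Q$ segments, each with $\lfloor T/(Qr)\rfloor$ runs of $r$ rounds. Use identical clients and
$$c_t(\chi,u)=\pm G\langle e_1,u\rangle+\lambda\|\chi-u\|,$$
with an independent fair sign for each run. Here and below, unused rounds have zero cost $c_t$.

The first decision of a run is independent of its sign. Moving within the run gains at most $G(r-1)\le\lambda$ per unit distance, so the server's expected cost is nonnegative. By Khintchine's inequality, the best segmentwise comparator gains at least $\frac14GD\sqrt{QrT}$ from the linear terms in expectation. It pays at most $\lambda DQ\le\frac18GD\sqrt{QrT}$ for the state. The expected regret is thus at least
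$$\tfrac18GD\sqrt{QT\max\{1,\tau\}}.\tag{11}$$

**Step 2: The instance for the critical length.** Put $\epsilon=K/(10^4\bar K)$ and $\ell=\lfloor\epsilon(\ell_*-1)\rfloor$. If $\ell=0$, then (11) already covers the $\ell_*$ term. Otherwise, let $\beta_0=L_\beta D/G\ge\beta/3$. Minimality of $\ell_*$ gives
$$\epsilon\ell_*/4\le\ell\le\epsilon K,\qquad\ell^{3/2}p(\ell)\le3\epsilon\beta_0K^2\sqrt{P/T}.\tag{12}$$
Set
$$n=\Big\lceil\max\Big\{\frac{\sqrt{\ell T/P}}{\beta_0},\ \bar K\Big\}\Big\rceil,\qquad F=\Big\lfloor\frac T{2nQ}\Big\rfloor,\qquad\mu=\frac{G\sqrt{\ell nF}}{4nD}.$$
The hypothesis on $T$ implies $n\le T/(4P)$. Hence $T/4\le nFQ\le T/2$ and $\mu\le L_\beta$.

Form $Q$ segments, each with $F$ phases of $2n$ rounds. Give each phase its own $n$ coordinates and an independent Haar-distributed orthogonal matrix $U$. Write $y$ for the part of the decision in those coordinates. In the $t$th round of the phase, every client has the state-independent cost
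$$\frac G4\langle Uw_t,y\rangle\,\mathbf 1\{t\le n\}+\psi(y),\qquad\psi(y)=\max_{\|z\|\le G/2}\Big\{\langle z,y\rangle-\frac{\|z\|^2}{2\mu}\Big\}.$$
This cost is convex and $\mu$-smooth, with gradient norm at most $G$. Also, $0\le\psi(y)\le\mu\|y\|^2/2$.

**Step 3: The comparator.** The linear terms of a phase sum to a vector $s$ with $\|s\|=\frac G4\sqrt{\ell n}$. The choice $y=-s/(2n\mu)$ has norm $D/(2\sqrt F)$, so the $F$ choices in a segment combine into one feasible decision. Its cost in each phase is at most $-\Gamma$, where
$$\Gamma=\frac{G^2\ell}{64\mu},\qquad QF\,\Gamma=\frac{GD}{16}\,Q\sqrt{\ell nF}\ge\frac{GD}{32}\sqrt{\ell QT}.\tag{13}$$

**Step 4: What the server can predict.** The clock cuts the first half of each phase into *pieces*. Since the server knows $\nabla\psi$, the reports reveal only the sums $\frac G4Uw(I)$ over completed pieces $I$. The decision on the first piece of a phase is independent of $U$, so its expected cost is nonnegative.

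Consider a later piece $I$. Condition on the server's history, including its private randomness, and also on the entire clock. Let $\Pi$ project onto the span of the vectors $w(I')$ for earlier pieces $I'$ of the phase. The matrix $U(2\Pi-I)$ has the same law as $U$ and produces the same earlier reports. The conditional mean of the sum over $I$ is therefore
$$\tilde s=\tfrac G4\,U\,\Pi\,w(I).$$
By Lemma B.1(1), only the first $\ell$ rounds of $I$ contribute, so $\|\tilde s\|\le G\ell/2$. By Lemma B.1(3), $\tilde s=0$ unless $I$ or its predecessor is shorter than $\ell$. Call $I$ *exposed* in that case.

**Step 5: What the server can gain.** The piece $I$ begins a block whose length is unknown to the server. Let $\bar s$ be the expectation of $\tilde s$ given the server's history alone.

The block remains in the phase for at least $\min\{X,n\}$ rounds, because the penalty continues through the second half. By (10), its conditional expected cost within the phase is at least
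$$\langle\bar s,y\rangle+\frac K2\psi(y)\ \ge\ -\frac{\|\bar s\|^2}{\mu K}.$$
Here we used $z=-2\bar s/K$ in the definition of $\psi$, which is allowed because $\ell\le K/2$. All rounds not yet counted have nonnegative cost. By Jensen's inequality, the server's total expected gain is at most $G^2\ell^2/(4\mu K)=16\Gamma\ell/K$ times the expected number of exposed pieces.

Each phase has at most two pieces that are not whole blocks. By Wald's identity, the expected number of blocks shorter than $\ell$ is at most $4Tp(\ell)/K$. Each short piece exposes at most two pieces. Since $T\le4nFQ$, the expected gain is at most
$$QF\,\Gamma\Big(\frac{64\ell}K+\frac{512\,\ell\,n\,p(\ell)}{K^2}\Big).$$
By (12) and the definition of $n$, we have $\ell\,n\,p(\ell)\le6\epsilon K\bar K$. The factor in parentheses is thus at most $3136\,\epsilon\bar K/K<1/2$. With (13), the expected regret is at least
$$\frac{GD}{64}\sqrt{\ell QT}\ \ge\ cGD\sqrt{\frac K{\bar K}\,\ell_*TP}.\tag{14}$$

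**Step 6: The sampling term.** Suppose $v>0$. Form $Q$ segments of length $n=\lfloor T/Q\rfloor$ with independent fair signs. Let $\varsigma(t)$ be the sign at time $t$, and zero in unused rounds.

For each dyadic interval $I$ of length at most $T$, draw an independent vector $\xi_I\sim\mathcal N(0,I_N-\frac1N\mathbf 1\mathbf 1^\top)$. Define state-independent costs
$$c_{i,t}(u)=\Big(\delta\varsigma(t)+\sigma_0\sum_{I\ni t}\xi_{I,i}\Big)\langle e_1,u\rangle,$$
where
$$\sigma_0=\frac{c_0\sigma}{\log(NT)},\qquad\delta^2=\frac{\sigma_0^2(1-m/N)QK}{256\,mT}.$$
The noise sums to zero across clients. For a small universal $c_0$, a union bound shows that all noise terms have magnitude at most $\sigma/2$ with probability at least $7/8$. The instance is then admissible.

Every block $\mathcal I$ contains a dyadic interval $I$ with $|I|>|\mathcal I|/4$. After the block, reveal all noise vectors whose intervals meet it, except $\xi_I$. This extra information can only help the server. The vector $\xi_I$ affects no other block, so the reports are conditionally Gaussian with covariance $\sigma_0^2|I|^2(I_m-\frac1N\mathbf 1\mathbf 1^\top)$.

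Flipping the $k$th sign shifts their mean by $\pm2\delta n_k\mathbf 1$, where $n_k$ is the overlap of the block with segment $k$. The resulting Kullback–Leibler divergences sum over $k$ to at most
$$\frac{32\,\delta^2m}{\sigma_0^2(1-m/N)}.$$
By the chain rule and the bound $4T/K$ on the expected number of blocks, the divergences of the full transcript sum to at most $Q/2$. By Pinsker's inequality, the average total variation under a single sign flip is at most $1/2$.

Regret against the comparator $-\frac D2\varsigma(t)e_1$ on the segments lies in $[0,\delta DnQ]$. The total variation bound shows that its mean is at least $\delta DnQ/4$. Discarding inadmissible instances loses at most $\delta DnQ/8$. Since $(1-m/N)\sigma^2/m\ge v/2$, some admissible instance has expected regret at least
$$\frac{\delta DT}{16}\ \ge\ \frac{cD\sqrt{vKTP}}{\log(NT)}.\tag{15}$$

The bounds (11), (14) and (15) prove the theorem. ∎
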